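# Poisson smoothing of mean residual life: the threshold $n^{1/4}$ and an exceptional life distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chaubey and Sen (2008) state that their Poisson-smoothed estimator of the mean residual life function is asymptotically normal about the true value for any smoothing parameter $\lambda_n\to\infty$. We study how slowly a deterministic $\lambda_n$ may actually grow, assuming only an absolutely continuous life distribution, continuous censoring and their second moment condition. If $\lambda_n=O(n^{1/4})$ and $\lambda_{n+1}^2-\lambda_n^2\to0$, the limit theorem fails at almost every age, whatever the life distribution. This is sharp: for the product of two independent exponential variables it holds at every positive age exactly when $\lambda_n/n^{1/4}\to\infty$. Every other life distribution has a positive age at which $\lambda_n/n^{1/2}\to\infty$ is necessary. An example shows that the condition on increments cannot be dropped from the first statement.

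## 1. Introduction

Consider a lifetime $T$ with finite mean, distribution function $F$, density $f$, survival function $S$ and right endpoint $\tau\le\infty$. Its mean residual life (MRL) function is

$$(1.1)\qquad m(t)=\frac{R(t)}{S(t)},\qquad R(t)=\int_t^\infty S(x)\,dx,\qquad t<\tau .$$

Suppose that $n$ independent lifetimes are censored by independent times with a continuous distribution function $G$. Let $\hat S_n$ be the product-limit estimator, set to zero from the largest observation $Z_{n:n}$ onwards. Extending the complete-data work of Chaubey and P. K. Sen [6], Chaubey and A. Sen [5] introduced

$$(1.2)\qquad \tilde m_n(t)=\frac{\int_t^\infty P_{\lambda_n}\hat S_n(x)\,dx}{P_{\lambda_n}\hat S_n(t)},\qquad P_\lambda g(x)=\sum_{k\ge0}g(k/\lambda)\,p_k(\lambda x),$$

where $p_k(z)=e^{-z}z^k/k!$ and $\lambda_n\to\infty$ is deterministic. Smaller $\lambda_n$ means more smoothing. Their Theorem 3.3 asserts that

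$$(1.3)\qquad \sqrt n\,(\tilde m_n(t)-m(t))\longrightarrow N(0,\sigma^2(t)),\qquad \sigma^2(t)=\frac1{S^2(t)}\int_t^\tau\frac{m^2\,dF}{1-G},$$

for every such sequence, under two integrability conditions. We need only the first of these:

$$(\mathrm{A.1})\qquad G<1\text{ on }[0,\tau),\qquad \int_0^\tau\frac{x^2}{1-G(x)}\,F(dx)<\infty .$$

Some growth condition on $\lambda_n$ is needed, since the deterministic term $A_n(t)$ in (3.14) of [5] need not vanish. For an exponential lifetime, for example, smoothing shifts $m$ by about $1/(2\lambda_n)$. This leaves open how much of the assertion can be true for other distributions.

The closest statistical results assume smoothness. For the Poisson-smoothed empirical distribution function and $F$ with two bounded continuous derivatives, Hanebeck and Klar [9] showed that $\lambda_n/\sqrt n\to\infty$ gives a centred normal limit, and found the shift when $\lambda_n/\sqrt n$ has a positive finite limit. Lyu, Ouimet and Feng [11] treated the multivariate case. Fauzi and Maesono [7] gave leading bias terms for kernel estimators of $m$. Such expansions give no lower bound when the leading term vanishes or when $F$ is rough. Pointwise saturation theorems, which go back to Bajšanski and Bojanić [3], need no smoothness, but they concern linear operators and assume a small error at every point of an interval. For $S$ itself there is no universal polynomial lower bound, because $P_\lambda S-S$ is exponentially small where $S$ is locally affine (Adell and Cárdenas-Morales [1]).

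The purpose of this paper is to show that the ratio (1.2) does obey a universal lower bound. Under A.1, for $\lambda_n=n^\alpha$, our results say the following.

* If $0<\alpha\le1/4$, then (1.3) fails at almost every age, for every absolutely continuous $F$.
* If $1/4<\alpha\le1/2$, then (1.3) holds at all ages in $(0,\tau)$ if and only if $T$ is distributed as a product of two independent exponential variables.

Section 2 reduces (1.3) to a statement about the smoothing bias. Section 3 contains the lower bounds and the examples.

## 2. The smoothing bias

Throughout, $F$ is absolutely continuous with finite mean, and $C$, $c_0$ denote positive constants that may change from line to line. Put $Q_k=\sum_{i\le k}p_i$ and

$$(2.1)\qquad S_\lambda=P_\lambda S,\qquad R_\lambda(x)=\int_x^\infty S_\lambda=\frac1\lambda\sum_{k\ge0}S(k/\lambda)Q_k(\lambda x),\qquad b_\lambda=\frac{R_\lambda}{S_\lambda}-m .$$

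Let $X_{\lambda,y}$ be a gamma variable with shape $\lceil\lambda y\rceil$ and rate $\lambda$. Then

$$(2.2)\qquad S_\lambda(t)=\int \mathrm P(X_{\lambda,y}>t)\,F(dy),\qquad R_\lambda(t)=\int E(X_{\lambda,y}-t)_+\,F(dy).$$

Hence $S_\lambda\to S$ and $R_\lambda\to R$, locally uniformly by monotonicity.

We use three facts about Poisson weights. For $x$ in a compact subset of $(0,\infty)$, $0<\delta\le1$ and $z\ge1$,

$$(2.3)\qquad \sum_{|k/\lambda-x|\ge\delta}p_k(\lambda x)\le2e^{-c_0\lambda\delta^2},$$

$$(2.4)\qquad \sup_k|Q_k^{(i)}(z)|\le C_iz^{-i/2},\qquad |Q_k(z)-I(k>z)|\le C\sqrt z\,p_k(z).$$

Inequality (2.3) is Chernoff's bound. The first part of (2.4) follows from $Q_k'=-p_k$ and Fourier inversion, which gives $|p_k^{(i)}(z)|\le\int_{-\pi}^\pi|\theta|^ie^{-z(1-\cos\theta)}d\theta$. For the second part, $Q_k/p_k$ increases in $k$ and $(1-Q_k)/p_k$ decreases, so the relevant ratio is at most $1/p_{\lfloor z\rfloor}(z)$.

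Let $S_n^*=1-F_n^*$ be the unmodified product-limit estimator, and write $\varphi^\circ(x)=\varphi(x)-S(x)^{-1}\int_x^\tau\varphi\,dF$.

**Theorem 2.1** (Akritas [2]). *If $F$ and $G$ are continuous, $G<1$ on $[0,\tau)$ and $\int\varphi^2dF/(1-G)<\infty$, then*

$$\sqrt n\int\varphi\,d(F_n^*-F)\longrightarrow N\Big(0,\int\frac{(\varphi^\circ)^2\,dF}{1-G}\Big).$$

Let $Y$ be the number at risk and $M$ the counting process martingale of the failures, so that $d\langle M\rangle=Y\,dF/S$. From Gill [8] we take the identity

$$(2.5)\qquad F_n^*(x)-F(x)=S(x)\int_0^x\frac{S_n^*(y-)}{S(y)}\frac{dM(y)}{Y(y)},\qquad x\le Z_{n:n},$$

and the fact that the bounds

$$(2.6)\qquad S_n^*\le S/\beta,\qquad Y\ge\beta nS(1-G)\qquad\text{on }[0,Z_{n:n}]$$

hold with probability tending to one as $\beta\downarrow0$, uniformly in $n$.

**Proposition 2.1.** *Under A.1, for $0<t<\tau$ and any $\lambda_n\to\infty$,*

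$$\sqrt n\,\big(\tilde m_n(t)-m(t)-b_{\lambda_n}(t)\big)\longrightarrow N(0,\sigma^2(t)).$$

*Thus (1.3) holds if and only if $\sqrt n\,b_{\lambda_n}(t)\to0$.*

*Proof.* Write $Z=Z_{n:n}$. Since $nS(Z)(1-G(Z))=O_P(1)$, (2.6) gives

$$(2.7)\qquad n(1+Z)^2S_n^*(Z)^2\le O_P(1)\int_Z^\tau\frac{(1+x)^2}{1-G(x)}F(dx)=o_P(1).$$

So Theorem 2.1 also holds for $\hat F_n=1-\hat S_n$ when $|\varphi(x)|\le C(1+x)$. For $\varphi(x)=(x-t-m(t))I(x>t)$ we have $\varphi^\circ(x)=-m(x)I(x>t)$. This gives (1.3) for the unsmoothed estimator.

Let $\bar F_n$ be obtained from $F_n^*$ by spreading the mass $S_n^*(Z)$ beyond $Z$ in proportion to $F$. Then (2.5) holds for $\bar F_n$ at every $x$, with upper limit $\min(x,Z)$. By the product rule and Fubini's theorem, for bounded $\varphi$,

$$\sqrt n\int\varphi\,d(\bar F_n-F)=\sqrt n\int_0^Z\varphi^\circ(y)\frac{S_n^*(y-)}{Y(y)}\,dM(y).$$

On the event (2.6), the predictable variation of the right side is at most $\beta^{-3}\int(\varphi^\circ)^2dF/(1-G)$. By Lenglart's inequality, dominated convergence and (2.7), we get $\sqrt n\int\varphi_n\,d(\hat F_n-F)=o_P(1)$ whenever the $\varphi_n$ are uniformly bounded and tend to zero $F$-almost everywhere.

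This applies to $\mathrm P(X_{\lambda_n,y}>t)-I(y>t)$ and to $E(X_{\lambda_n,y}-t)_+-(y-t)_+$, the latter being bounded by $t+1/\lambda_n$. By (2.2), the numerator and denominator of (1.2), centred at $R_{\lambda_n}(t)$ and $S_{\lambda_n}(t)$, differ from their centred unsmoothed versions by $o_P(n^{-1/2})$. The delta method completes the proof. □

**Remark 2.1.** We leave out the age $t=0$. There $b_\lambda(0)=E(\lceil\lambda T\rceil/\lambda-T)\sim1/(2\lambda)$ for every absolutely continuous $F$.

## 3. Lower bounds on the growth of $\lambda_n$

Theorem 3.1 treats the exceptional distribution, and Theorem 3.2 shows that it is unique up to scale. The universal bound is Theorem 3.3. Theorem 3.4 shows that its hypothesis on increments cannot be omitted.

Let $X_1,X_2$ be independent standard exponential variables and let $c>0$. We call the distribution of $X_1X_2/c$ a *product law*. With $V=c/X_2$, its survival function is

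$$(3.1)\qquad S(t)=Ee^{-tV}=\int_0^\infty e^{-w-ct/w}\,dw=2\sqrt{ct}\,K_1(2\sqrt{ct}),$$

where $K_1$ is the modified Bessel function. Integration by parts in $w$, and then integration over $(t,\infty)$, give

$$(3.2)\qquad tS''=cS,\qquad S-tS'=cR .$$

**Theorem 3.1.** *Let $F$ be a product law and put $q(t)=tf(t)/S(t)$. For every $t>0$,*

$$\lim_{\lambda\to\infty}\lambda^2b_\lambda(t)=-\frac{1+tq'(t)}{12t}\le-\frac1{12t}.$$

*Hence, under A.1, (1.3) holds at any given $t>0$ if and only if $\lambda_n/n^{1/4}\to\infty$.*

Here A.1 is satisfied, for instance, by $1-G=S^\theta$ with $0<\theta<1$.

*Proof.* We have $S_\lambda(x)=Ee^{-xV_\lambda}$, where $V_\lambda=\lambda(1-e^{-V/\lambda})\ge\min(V,\lambda)/2$ and

$$V-V_\lambda=\frac{V^2}{2\lambda}-\frac{V^3}{6\lambda^2}+O(V^4/\lambda^3).$$

Expand the exponential on $\{V\le\lambda\}$, and bound all terms by $Ce^{-\lambda x/2}$ on $\{V>\lambda\}$. Uniformly in $x\ge t$, this gives

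$$S_\lambda(x)=S+\frac{xS''}{2\lambda}+\frac1{\lambda^2}\Big(\frac{xS'''}6+\frac{x^2S^{(4)}}8\Big)+O\big(\lambda^{-3}S(x/4)+e^{-\lambda x/2}\big).$$

By (3.2), $x^2S^{(4)}=c^2S-2xS'''$. The main part is therefore $\kappa S-xS'''/(12\lambda^2)$, with $\kappa=1+c/(2\lambda)+c^2/(8\lambda^2)$. The term $\kappa S$ cancels in $R_\lambda(t)-m(t)S_\lambda(t)$. Using $cm=1+q$ and $tS'''=cS'-S''$, we obtain

$$12\lambda^2b_\lambda(t)\to\frac{tS''-S'+mtS'''}{S}=-\frac{1+q+q^2-ct}{t}.$$

Also $tq'=q+q^2-ct$ by (3.2). Finally, $q(e^y)$ is the hazard rate of $\log T$. Its density is a convolution of log-concave densities, hence log-concave, so $q'\ge0$. Proposition 2.1 gives the last assertion. □

**Theorem 3.2.** *Let $F$ be absolutely continuous with finite mean, and not a product law. Then there is $t_0\in(0,\tau)$ with $\liminf_{\lambda\to\infty}\lambda|b_\lambda(t_0)|>0$. Hence, under A.1, (1.3) at $t_0$ requires $\lambda_n/\sqrt n\to\infty$.*

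We adapt the parabola method of [3]. That method needs a positive functional, whereas $b_\lambda(t)$ also involves an integral over the whole tail. The following lemma deals with this.

**Lemma 3.1.** *Let $0<t<\tau$. Let $g$ be twice continuously differentiable near $t$, with $g(t)=S(t)$ and $g\le S$ near $t$. Then*

$$\limsup_{\lambda\to\infty}2\lambda S(t)b_\lambda(t)\le S(t)-tg'(t)-tm(t)g''(t).$$

*If instead $g\ge S$ near $t$, the reverse inequality holds for the lower limit.*

*Proof.* We may take $g\in C^2[0,\infty)$ with compact support. Consider the linear functional

$$B_\lambda g=\int_t^\infty(P_\lambda g-g)-m(t)(P_\lambda g-g)(t),$$

for which $B_\lambda S=S_\lambda(t)b_\lambda(t)$. By Taylor's formula, $2\lambda(P_\lambda g-g)(x)\to xg''(x)$ boundedly on compact sets. The integral of $P_\lambda g$ over a half-line at positive distance beyond the support of $g$ is exponentially small. Thus $2\lambda B_\lambda g\to g(t)-tg'(t)-tm(t)g''(t)$.

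For $w=S-g$ we have

$$B_\lambda w=\Big[\frac1\lambda\sum_{k>\lambda t}w(k/\lambda)-\int_t^\infty w\Big]-\sum_kw(k/\lambda)\pi_k,$$

where $\pi_k=m(t)p_k(\lambda t)-\lambda^{-1}(Q_k(\lambda t)-I(k>\lambda t))$. Since $w(t)=0$, Euler's summation formula turns the bracket into $\lambda^{-1}\int_t^\infty(\lambda y-\lfloor\lambda y\rfloor-\frac12)w'(y)\,dy$. This is $o(1/\lambda)$ by the Riemann–Lebesgue lemma.

By (2.4), $0\le\pi_k\le2m(t)p_k(\lambda t)$ for all $k$ when $\lambda$ is large. As $w\ge0$ near $t$, (2.3) gives $\limsup\lambda B_\lambda w\le0$. The other case is symmetric. □

*Proof of Theorem 3.2.* Suppose that $\liminf\lambda|b_\lambda(t)|=0$ for all $t\in(0,\tau)$. Fix $[t_1,t_2]\subset(0,\tau)$. Since $m$ is continuous and positive there, two integrations give a unique $C^2$ solution $g_\eta$ of

$$tm(t)g''+tg'=S+\eta,\qquad g=S\text{ at }t_1\text{ and }t_2 .$$

It depends affinely on the constant $\eta$.

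Let $\eta>0$. If $S-g_\eta$ had a negative minimum at some $t$, Lemma 3.1 applied to $g_\eta$ plus a constant would give $\limsup2\lambda S(t)b_\lambda(t)\le-\eta$. This contradicts our supposition. So $g_\eta\le S$, and likewise $S\le g_{-\eta}$. Letting $\eta\to0$, we find that $S\in C^2(0,\tau)$ and $S-tS'=tmS''$.

This equation says that $(S-tS')/R$ has derivative zero. Hence (3.2) holds on $(0,\tau)$ for some $c>0$. If $\tau<\infty$, then (3.2) forces $S,S'\to0$ at $\tau$, and uniqueness for $tS''=cS$ gives $S\equiv0$. So $\tau=\infty$.

The difference between $S$ and the function (3.1) solves $ty''=cy$ and vanishes at $0$ and $\infty$. It can have no positive maximum and no negative minimum, so it is zero. Thus $F$ is a product law. □

These two theorems do not exclude a rough $F$ whose bias is very small on a large set of ages containing no interval. The next theorem does.

**Theorem 3.3.** *Let $F$ be absolutely continuous with finite mean. There is a Lebesgue null set, depending only on $F$, such that for every $t\in(0,\tau)$ outside it and every sequence satisfying*

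$$(3.3)\qquad \lambda_n\to\infty,\qquad \lambda_{n+1}^2-\lambda_n^2\to0,$$

*we have $\limsup_n\lambda_n^2|b_{\lambda_n}(t)|>0$. Hence, under A.1 and (3.3), (1.3) fails at every such $t$ if $\lambda_n=O(n^{1/4})$, and $\sqrt n(\tilde m_n(t)-m(t))$ is not tight if $\lambda_n=o(n^{1/4})$.*

We first pass to an average over $\lambda$. Suppose that $F$ is differentiable at $t$ and that $\lambda_n^2b_{\lambda_n}(t)\to0$ along a sequence (3.3). We claim that

$$(3.4)\qquad L\int_L^{2L}|R_\lambda(t)-m(t)S_\lambda(t)|\,d\lambda\to0\quad\text{as }L\to\infty .$$

Indeed, $|S(y)-S(t)|\le C|y-t|$ for all $y$. So, with $N$ Poisson of mean $\lambda t$,

$$S_\lambda'(t)=t^{-1}E\big[(N-\lambda t)(S(N/\lambda)-S(t))\big]=O(1).$$

For $\mu>\lambda$, monotonicity of $S$ gives $S_\mu(x)\ge S_\lambda(\mu x/\lambda)$, and hence $R_\mu(t)\ge(\lambda/\mu)R_\lambda(\mu t/\lambda)$. As functions of $\lambda\ge1$, both $S_\lambda(t)$ and $R_\lambda(t)$ are continuous and bounded, and their lower right derivatives are therefore at least $-C/\lambda$. Their variation on $[L,2L]$ is thus $O(1)$. By (3.3), $[L,2L]$ can be divided into intervals of length $o(1/L)$, each containing some $\lambda_n$. At these points the integrand in (3.4) is $o(L^{-2})$, and (3.4) follows.

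It is therefore enough to show that (3.4) holds only on a null set. Suppose not. By Egorov's theorem, applied along $L=2^i$, it holds uniformly on a compact set $\mathcal E\subset(0,\tau)$ of positive measure. By the Lebesgue density theorem there are $h_0>0$ and $\mathcal E_0\subset\mathcal E$ of positive measure such that

$$(3.5)\qquad |\mathcal E\cap[t-h,t+h]|\ge h\qquad(t\in\mathcal E_0,\ h<h_0).$$

For $\psi\in C_c^\infty(0,\infty)$, with derivative $\dot\psi$, put

$$u_\psi(x)=\int\psi(s)\,R_{1/(sh^2)}(x)\,ds .$$

Fix one such function $\omega\ge0$ with $\int\omega=1$, and set

$$u=u_\omega,\qquad v_\psi=u_\psi/u,\qquad \ell=u'/u .$$

All of these depend on $h$. As $h\to0$ we have $u\to R$, $v_\psi\to\int\psi$ and $\ell\to-1/m$, locally uniformly on $(0,\tau)$. With $D=d/dx$, let

$$A_j=\gamma_j\,(xD^{j+2}-D^{j+1}),\qquad \gamma_j=\frac{(-1)^j}{(j+1)(j+2)} .$$

We need two lemmas. The first says that averaging over $\lambda$ removes the effect of the grid $\{k/\lambda\}$ and leaves a differential equation, however rough $F$ is. The second carries smallness from $\mathcal E$ to whole intervals.

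**Lemma 3.2.** *For each $\psi$ and $l=0,1,2$, locally uniformly on $(0,\infty)$,*

$$D^l\Big[h^{-2}u_{\dot\psi}+\sum_{j=0}^8h^{2j}A_ju_{s^j\psi}\Big]=O(h^4).$$

**Lemma 3.3.** *(a) For each $k\ge1$, $v_\psi^{(k)}(x)=O(h^{9/2-k})$ uniformly for $t\in\mathcal E_0$ and $|x-t|\le h$. The bound is also uniform over $\psi$ with a common bound and a common compact support.*

*(b) There is a sequence $h_i\to0$ along which, for almost every $t\in\mathcal E_0$ and every $\psi$, $\max_{|x-t|\le h}|v_\psi'(x)|=o(h^4)$.*

*Proof of Lemma 3.2.* Let $x$ range over a compact set with minimum $a>0$. The expression is linear in $f$. The part of $f$ on $[0,a/2]$ contributes an exponentially small amount, by (2.1) and (2.3). For fixed $h$ the expression is continuous in the norm $\int(1+y)|f(y)|\,dy$. So it suffices to bound it by $Ch^4\int y|f(y)|\,dy$ for $f\in C_c^\infty(a/2,\infty)$. All sums below are then finite.

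Put $\varepsilon=1/\lambda$ and $g_k(\theta)=S((k+\theta)\varepsilon)$, and let $\Delta$ be the unit forward difference. From $kp_k(z)=zp_{k-1}(z)$ and $p_k'=p_{k-1}-p_k$ we get

$$\partial_\varepsilon S_\lambda(x)=\frac{x}{\varepsilon^2}\sum_k\big[g_k'(1)-\Delta g_k(0)\big]p_k(\lambda x),\qquad \sum_k\Delta^ig_k(0)\,p_k(\lambda x)=\varepsilon^iD^iS_\lambda(x).$$

Differences of a smooth function $g$ are integrals of $g'$. Hence there is a fixed finite signed measure $\nu$ on $[0,10]$ with

$$g'(1)-\Delta g(0)=\sum_{j=0}^8\gamma_j\Delta^{j+2}g(0)+\int g'\,d\nu .$$

Differentiating Newton's formula $g(\theta)=\sum_i\binom\theta i\Delta^ig(0)$ at $\theta=1$ shows that the last term vanishes for polynomials $g$ of degree at most $10$. Thus $\nu$ annihilates polynomials of degree at most $9$.

Substitute this identity and integrate over $(x,\infty)$. The result is

$$\partial_\varepsilon R_\lambda-\sum_{j=0}^8\varepsilon^jA_jR_\lambda=-\varepsilon\sum_k(k+1)Q_{k+1}(\lambda x)\int f((k+\theta)\varepsilon)\,\nu(d\theta).$$

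Multiply by $-\psi(\varepsilon/h^2)$ and integrate in $\varepsilon$, putting $y=(k+\theta)\varepsilon$ on the right:

$$u_{\dot\psi}+\sum_{j=0}^8h^{2j+2}A_ju_{s^j\psi}=\int\frac{f(y)}y\sum_k(k+1)\int H_k\Big(\frac{k+\theta}y,x\Big)\nu(d\theta)\,dy ,$$

where $H_k(\lambda,x)=\lambda^{-2}\psi(1/(\lambda h^2))Q_{k+1}(\lambda x)$.

On the support of $H_k$, $\lambda$ is of exact order $h^{-2}$. By (2.4), $|\partial_\lambda^{10}D^lH_k|\le Ch^{14-2l}\le Ch^{10}$. Taylor's formula in $\theta$ and $y\ge a/2$ now show that $D^l$ of each $\nu$-integral is $O(h^{10})$. Only $k\le Cy/h^2$ contribute, and the sum of $k+1$ over these is $O(y^2h^{-4})$. So $D^l$ of the right side is bounded by $Ch^6\int y|f(y)|\,dy$, as required. □

*Proof of Lemma 3.3.* We use the standard device of truncating a Taylor series and applying polynomial inequalities; see [4] for the latter.

(a) By the uniformity in (3.4), $u_\psi+mu_\psi'=o(h^4)$ on $\mathcal E$. Hence

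$$W:=u_\psi'u-u_\psi u'=u_\psi'(u+mu')-u'(u_\psi+mu_\psi')=o(h^4)\quad\text{on }\mathcal E .$$

Both $S_\lambda$ and $R_\lambda$ have the form $\sum_k\alpha_kp_k(\lambda z)$ with bounded coefficients. They are therefore entire and bounded by $Ce^{\lambda(|z|-\operatorname{Re}z)}$. So $|W(t+hw)|\le Ce^{C|w|^2}$ for complex $w$ with $|hw|\le t/2$.

Put $\Lambda=\log(1/h)$ and $d=\lceil\Lambda/\sqrt{\log\Lambda}\rceil$, so that $d/\Lambda\to0$ and $d\log d/\Lambda\to\infty$. Let $\Pi(w)$ be the Taylor polynomial of degree $d$ of $W(t+hw)$. Cauchy's estimate on $|w|=\sqrt d$ bounds its error on $|w|\le2$ by $Ce^{Cd}(2/\sqrt d)^d=O(h^5)$. Thus $\Pi=o(h^4)$ on $\mathcal E^*=\{w\in[-2,2]:t+hw\in\mathcal E\}$.

By the Remez inequality and Bernstein's growth estimate, a polynomial of degree $d$ that is bounded by $1$ on a subset of $[-1,1]$ of measure at least $1$ is bounded by $C_0^d$ on $|w|\le2$, with $C_0$ absolute. By (3.5), for small $h$,

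$$(3.6)\qquad |\Pi(w)|\le C_0^dh^4\le h^{7/2}\qquad(|w|\le2).$$

On the disc $|z-t|\le2h$ the function $u'$ is bounded, so $u$ stays away from zero. Hence $v_\psi'=W/u^2=O(h^{7/2})$ there, and Cauchy's estimates give (a).

(b) We count the gaps of $\mathcal E$, in the spirit of the Marcinkiewicz integral. Let $J(\delta)$ be the number of bounded complementary intervals of $\mathcal E$ longer than $\delta$. Since $\int_0^1J(\delta)\,d\delta<\infty$, we have $\liminf_{\delta\to0}J(\delta)\,\delta\log(1/\delta)=0$. We can therefore choose $h_i\to0$ with

$$\sum_ih_i\big(J(h_i/\Lambda_i)+2\big)<\infty,\qquad \Lambda_i=\log(1/h_i).$$

The points of $\mathcal E$ within $2h_i$ of a complementary interval longer than $h_i/\Lambda_i$ form a set of measure at most four times the $i$th term. By the Borel–Cantelli lemma, for almost every $t\in\mathcal E_0$ and $h=h_i$ with $i$ large, every point of $[-3/2,3/2]$ lies within $1/\Lambda$ of $\mathcal E^*$.

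Choose an integer $K$ with $(3/4)^KC_0\le1/2$. For $w_0\in[-1,1]$ put $\Pi^*(w)=\Pi(w_0+w)(1-w^2)^{Kd}$, and let $\|\Pi^*\|$ be its maximum modulus on $[-1,1]$. If the maximum is attained at $|w|\ge1/2$, then $\|\Pi^*\|\le2^{-d}h^4$ by (3.6). Otherwise compare with a nearby point of $\mathcal E^*-w_0$, using Bernstein's inequality $|\Pi^{*\prime}(w)|\le(2K+1)d\,\|\Pi^*\|/\sqrt{1-w^2}$. This gives

$$\|\Pi^*\|\le o(h^4)+C(d/\Lambda)\|\Pi^*\| .$$

In both cases $|\Pi(w_0)|\le\|\Pi^*\|=o(h^4)$, uniformly in $w_0$. This proves (b). □

*Completion of the proof of Theorem 3.3.* In Steps 1–3 all estimates are uniform for $t\in\mathcal E_0$ and $|x-t|\le h$.

*Step 1: derivatives of $\ell$.* If $h/2\le h'\le h$, then $u$ at scale $h'$ equals $u_\psi$ at scale $h$, where $\psi(s)=\rho\,\omega(\rho s)$ and $\rho=(h/h')^2$. Thus $\ell_{h'}-\ell_h=v_\psi'/v_\psi$, whose $k$th derivative is $O(h^{7/2-k})$ by Lemma 3.3(a). Summing over the scales $h,2h,4h,\dots$ up to a fixed small size gives

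$$(3.7)\qquad \ell^{(k)}(x)=O(1+h^{7/2-k}).$$

Summing over smaller scales at $x=t$ shows that $\ell(t)$ and $\ell'(t)$ converge as $h\to0$, with error $O(h^{5/2})$.

*Step 2: the differential equation.* Put $a_j=A_ju/u$. Divide the relation of Lemma 3.2 by $u$ and differentiate. For $l=0,1,2$ we obtain

$$(3.8)\qquad -h^{-2}v_{\dot\psi}^{(l)}=v_\psi a_0^{(l)}+\frac x2v_\psi^{(l+2)}+h^2v_{s\psi}a_1^{(l)}+O(h^{7/2-l}).$$

To check the remainder, write $v=v_{s^j\psi}$. Then $D^l[h^{2j}u^{-1}A_j(uv)]$ is a sum, with bounded coefficients, of terms

$$h^{2j}v^{(i)}\prod_r\ell^{(i_r-1)},\qquad i+\sum_ri_r\le j+2+l .$$

For $j\ge2$, Lemma 3.3(a) and (3.7) bound each term by $O(h^{2j}+h^{5/2+j-l})$. For $j\le1$ and $i\ge1$, the product over $r$ is bounded and the term is $O(h^{2j+9/2-i})$. These bounds are all $O(h^{7/2-l})$, except when $j=0$ and $i=l+2$. That term, and those with $j\le1$ and $i=0$, are the ones displayed in (3.8).

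Take $\psi=\omega$, so that $v_\psi\equiv1$. The cases $l=0,1,2$ of (3.8) give

$$(3.9)\qquad v_{\dot\omega}=O(h^2),\qquad a_0'=O(h^{3/2}),\qquad a_0''=O(h^{1/2}).$$

*Step 3: a function with finitely many zeros.* By analogy with Theorem 3.1, define the functions

$$c=2a_0=\frac{xu''-u'}u,\qquad q=-\frac{xu''}{u'},\qquad \Theta=1+q+q^2-xc .$$

As $u$ is convex and strictly decreasing, $q\ge0$ and $c>0$. We have the identities

$$c=-\ell(1+q),\qquad \ell'=-q\ell/x-\ell^2,\qquad xu'''=cu'+c'u,\qquad -6a_1=c\ell+c'-(c+\ell)/x .$$

Since $c',c''\to0$ by (3.9), they yield $xq'=\Theta-1+o(1)$ and

$$(3.10)\qquad -6a_1'=\frac{\ell^2}{x}\Theta+o(1),\qquad x\Theta'=(1+2q)(\Theta-1)-xc+o(1).$$

Now $\Theta$ is a smooth function of $(x,\ell,\ell')$, and $\ell$ stays away from zero. By Step 1 there is a function $\Theta_0$ on $\mathcal E_0$ with

$$\Theta(t)=\Theta_0(t)+O(h^{5/2}),\qquad \Theta(x)=\Theta_0(t)+O(h).$$

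Suppose that $t,t'\in\mathcal E_0$ are zeros of $\Theta_0$ at a small distance $h>0$. At this scale, (3.10) gives $x\Theta'\le-1/2$ between them. So $c_0h\le|\Theta(t)-\Theta(t')|=O(h^{5/2})$, which is impossible. Hence $\Theta_0$ has only finitely many zeros.

*Step 4: $\Theta_0$ vanishes almost everywhere.* Let $t$ be as in Lemma 3.3(b) and let $h=h_i$. Both $v_{\dot\omega}'$ and $v_{\ddot\omega}'$ are $o(h^4)$ on $[t-h,t+h]$. The mean value theorem for second differences gives a point $x$ in this interval with $v_{\dot\omega}'''(x)=o(h^2)$.

Apply (3.8) at $x$ with $\psi=\dot\omega$ and $l=1$. Together with (3.9), it gives $v_{s\dot\omega}(x)a_1'(x)\to0$. But $v_{s\dot\omega}\to\int s\dot\omega(s)\,ds=-1$, so $a_1'(x)\to0$. By (3.10), $\Theta_0(t)=0$.

Since $\mathcal E_0$ has positive measure, Steps 3 and 4 contradict each other. So (3.4) holds only on a null set. The statistical assertions follow from Proposition 2.1. □

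When $\lambda_n$ takes only a sparse set of values, $F$ can be adjusted to the corresponding grids.

**Theorem 3.4.** *For every $\delta>0$ there are a distribution $F$, with all moments finite and a positive continuous density on $(0,\infty)$, and integers $\lambda_n\uparrow\infty$ with $\lambda_n=O((\log n)^{18})$, having the following property. Whenever A.1 holds, (1.3) holds for all $t\in[1,2]$ outside a set of measure less than $\delta$.*

*Proof.* Let $S^0(x)=Ee^{-xV}$ be (3.1) with $c=1$. For a large integer $\lambda$ put

$$\kappa=1+\frac1{2\lambda},\qquad s_k=\kappa E\big[(1-V/\lambda)^kI(V\le\lambda/2)\big],\qquad d_k=s_k-S^0(k/\lambda).$$

Then, uniformly in $x\ge0$,

$$(3.11)\qquad \sum_ks_kp_k(\lambda x)=\kappa S^0(x)+O(e^{-\lambda x/2}).$$

For $x\ge1/2$ we have

$$\Big|(1-V/\lambda)^{\lambda x}I(V\le\lambda/2)-e^{-xV}\Big(1-\frac{xV^2}{2\lambda}\Big)\Big|\le C\lambda^{-2}e^{-xV/2}.$$

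This follows from Taylor's formula if $V\le\lambda/2$, and from $1\le4V^2/\lambda^2$ otherwise. By (3.2), $E(xV^2e^{-xV})=S^0(x)$. Hence $|d_k|\le C\lambda^{-2}S^0(k/(2\lambda))$ for $k\ge\lambda/2$.

Let $L_0$ be a large power of $4$, and put $L_j=L_{j-1}^6$, $r_j=L_j^{-3/2}$ and $\Gamma_j=\{k/L_j:k\ge0\}$. For $j\ge1$ and $\lambda=L_j$, modify $(d_k)$ in three steps.

1. Discard the terms with $k<\lambda/2$.
2. Remove the terms with $k>3\lambda$, and spread their sum evenly over $3\lambda<k\le4\lambda$.
3. Whenever $k/\lambda\in\Gamma_{j-1}$, add the $k$th term to the next one and replace it by zero.

The resulting numbers $d_{jk}$ are $O(L_j^{-2})$. Take a smooth $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$. Put $\zeta(y)=\chi(y)-\chi(y-1)$ and

$$S(x)=S^0(x)+\sum_{j\ge1}\sum_kd_{jk}\,\zeta\Big(\frac{x-k/L_j}{r_j}\Big).$$

The bumps of stage $j$ are disjoint, lie in $[1/4,5]$ and have slopes $O(L_j^{-1/2})$. For large $L_0$, therefore, $S$ is a survival function with a positive continuous density and the same tail as $S^0$.

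On $\Gamma_j$ the later stages vanish and stage $j$ takes the values $d_{jk}$. Each bump of an earlier stage $i$ sums to zero over $\Gamma_j$, since $r_i$ is a multiple of $1/L_j$.

Let $t\in[1,2]$ be at distance at least $3r_i$ from $\Gamma_i$ for every $i\ge0$. This excludes a set of measure $O(L_0^{-1/2})$, which is less than $\delta$ for large $L_0$. No bump meets $t$, and each has integral zero, so $S(t)=S^0(t)$ and $R(t)=\int_t^\infty S^0$.

For $\lambda=L_j$ let $e_k=S(k/\lambda)-s_k$. By construction, $e_k=0$ when $|k/\lambda-t|<r_{j-1}=\lambda^{-1/4}$. Moreover, $\sum_{k>\lambda t}e_k=0$ and $\sum_k|e_k|=O(\lambda)$. By (2.3), both

$$\sum_ke_kp_k(\lambda t)\qquad\text{and}\qquad\sum_ke_kQ_k(\lambda t)=\sum_ke_k\big(Q_k(\lambda t)-I(k>\lambda t)\big)$$

are $O(e^{-c_0\sqrt\lambda})$. With (3.11), this shows that $S_\lambda(t)-\kappa S(t)$ and $R_\lambda(t)-\kappa R(t)$ satisfy the same bound, and hence so does $b_\lambda(t)$.

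Let $\lambda_n$ be the least $L_j$, $j\ge1$, that is at least $(\log n)^3$. Then $\lambda_n=O((\log n)^{18})$ and $\sqrt n\,b_{\lambda_n}(t)\to0$. Proposition 2.1 completes the proof. □

## 4. Concluding remarks

Assume A.1. If $F$ is twice continuously differentiable on $(0,\tau)$, Lemma 3.1 with $g=S$ shows that $\lambda_n/\sqrt n\to\infty$ suffices for (1.3). For such $F$, Theorems 3.1 and 3.2 therefore give the exact form of Theorem 3.3 of [5]. The limit theorem holds at all ages in $(0,\tau)$ if and only if $\lambda_n/n^{1/2}\to\infty$, except for a product law, where the condition is $\lambda_n/n^{1/4}\to\infty$.

In particular, the order $\lambda_n=n^{2/5}$ used in density estimation (see [9]) gives (1.3) at all positive ages only for a product law. Hjort and Walker [10] observed the corresponding conflict between density and distribution function estimation for kernel methods.

The bounds concern the estimator (1.2) with deterministic $\lambda_n$. Condition (3.3) excludes integer-valued sequences such as $\lfloor n^{1/4}\rfloor$. For integer sequences that are $O(n^{1/4})$, Theorems 3.1 and 3.2 still give a positive age at which (1.3) fails. We have not determined whether the failure occurs almost everywhere for $\lfloor n^{1/4}\rfloor$ itself.
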